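# A Note on the Cost of Tuning with Margin-based Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of regularization produces a family of classifiers indexed by one smoothing parameter, and a member is often selected by its misclassification error on a tuning set. We study the expected gap in generalization error between the selected member and the best member, in the worst case over kernels and distributions. There are $n$ training and $m$ tuning observations, with $n$ large. The margin-based training loss is convex and bounded below, with a negative derivative at zero. For the square loss the gap is of order $\min\{1,\sqrt{\log n/m}\}$. For every loss that is not a parabola near a minimizer, including the hinge, logistic, exponential and absolute deviation losses, it is of order $\min\{1,\sqrt{n/m}\}$. For these losses, tuning one parameter is as costly as fitting $n$, and no other way of choosing the parameter improves the order. We also find the exact order on dyadic grids, for nonincreasing losses and for the square loss.

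**Key Words:** Margin-based loss, method of regularization, smoothing parameter, tuning set, lower bound.

## 1 Introduction

Let $D_n=\{(\mathbf x_i,y_i),\ i=1,\dots,n\}$ be independent copies of a pair $(\mathbf X,Y)$ with $Y\in\{-1,1\}$. Write $p(\mathbf x)=P(Y=1\mid \mathbf X=\mathbf x)$, and let $R(\phi)=P\{\phi(\mathbf X)\ne Y\}$ be the generalization error of a rule $\phi$. Given a loss $V$ and a reproducing kernel Hilbert space $F$ with kernel $K$, the method of regularization computes

$$f_\lambda=\arg\min_{f\in F}\ \frac1n\sum_{i=1}^nV(y_if(\mathbf x_i))+\lambda\|f\|^2 \tag{1}$$

and classifies by $\phi_\lambda=\mathrm{sign}(f_\lambda)$, with $\mathrm{sign}(0)=1$. For a data-based choice $\hat\lambda$ from a set $\Lambda\subset(0,\infty)$, we call

$$E\Big[R(\phi_{\hat\lambda})-\inf_{\lambda\in\Lambda}R(\phi_\lambda)\Big]$$

its *regret*. The *hold-out choice* minimizes the number of errors on an independent tuning set of size $m$.

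Lin (2002) proved that a wide class of margin-based losses is Fisher consistent, and went on to compare them. His Remark 4.5 treats $\{\phi_\lambda\}$ as a parametric family. It recalls from Devroye, Györfi, and Lugosi (1996) that tuning over $\Lambda_k=\{2^{-k},\dots,1,2,\dots,2^k\}$ preserves consistency when $\log k=o(m)$. That condition comes from counting candidates and ignores the training loss. Since there is only one parameter, one might hope to weaken it greatly, or to drop the grid. We show that the answer depends sharply on the loss.

Several related results are known. Hastie, Rosset, Tibshirani, and Zhu (2004) computed the whole path of the support vector machine. Gärtner, Jaggi, and Maria (2012) built a training set on which it has exponentially many bends, and Mairal and Yu (2012) did the same for the lasso. These results concern piecewise linear paths on prescribed data, and do not bound the regret. Feng and Simon (2020) showed that tuning in regression has a nearly parametric cost when the fit is suitably Lipschitz in its parameters.

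Balcan, Khodak, Sharma, and Talwalkar (2022) studied tuning across many problem instances, and obtained a logarithmic pseudo-dimension bound for ridge classifiers. Lower bounds in that framework are due to Balcan, Nguyen, and Sharma (2023) for the elastic net, Le, Nguyen, and Nguyen (2026) for specially built objectives, and Sharma (2026) for ridge regression. There every instance has its own training set, which the construction is free to prescribe. Here there is one training set, it is random, and the loss is given in advance.

Section 2 describes the losses. Section 3 treats tuning over an interval, and section 4 treats the grid $\Lambda_k$. Section 5 discusses the results, and section 6 contains the proofs.

## 2 Examples of loss functions

We make two assumptions throughout.

1. $V:\mathbb R\to\mathbb R$ is convex and bounded below.
2. $V'(0)$ exists and is negative.

We call $V$ *quadratic* if $V(z)=V(z_0)+a(z-z_0)^2$ for some $a>0$, some $z_0$ and all $z$. We call it *locally quadratic* if this identity holds in a neighborhood of $z_0$. The quadratic losses are those equivalent to the square loss in the sense of Lin (2002, section 5).

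**Example 2.1** The hinge loss $(1-z)_+$, its powers $(1-z)_+^q$ with $q>1$, the logistic loss $\log(1+e^{-z})$ and the exponential loss $e^{-z}$ are nonincreasing. Hence none is locally quadratic.

**Example 2.2** The loss $|1-z|^q$ with $q\ge1$ is locally quadratic only for $q=2$. The case $q=1$ is the absolute deviation loss.

**Example 2.3** A real analytic loss is locally quadratic only if it is quadratic. Huber's loss, applied to $1-z$, is locally quadratic without being quadratic.

## 3 Tuning over an interval

Let $\Delta_V(n,m,\Lambda)$ be the supremum of the regret of the hold-out choice over all input spaces, kernels and distributions. Our bounds hold however ties are broken. In the theorems and in Lemma 3.1, $c$ and $C$ are positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

**Theorem 3.1** *(i) Let $V$ not be locally quadratic, and let $\Lambda\subset(0,\infty)$ be an interval of positive length. For $n\ge n_0(V,\Lambda)$ and all $m\ge1$,*

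$$\Delta_V(n,m,\Lambda)\asymp\min\{1,\sqrt{n/m}\}.$$

*(ii) Let $V$ be quadratic and $\Lambda=(0,\infty)$. For $n\ge n_0$ and all $m\ge1$,*

$$\Delta_V(n,m,\Lambda)\asymp\min\{1,\sqrt{\log n/m}\}.$$

In case (i), the worst-case regret vanishes only if the tuning set is much larger than the training set. The theorem covers every real analytic loss satisfying our assumptions. For instance, $(1-z)^2+\epsilon(1-z)^4$ falls under (i) for every $\epsilon>0$.

The rate in (i) cannot be improved by changing the method of selection.

**Theorem 3.2** *Let $V$, $\Lambda$ and $n$ be as in Theorem 3.1(i). There is a kernel on a finite input space with the following property. For every $m\ge0$ and every choice $\hat\lambda$ based on all $n+m$ observations, possibly randomized, some distribution makes the regret at least $c\sqrt{n/(n+m)}$.*

**Remark 3.1** With $m=0$, this covers cross-validation and every other criterion computed from the training set. None of them comes within a vanishing distance of the best $\lambda$, uniformly over kernels and distributions.

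The lower bounds rest on the following notion. An *$N$-design* for $(V,n,\Lambda)$ is a finite input space with a kernel and a distribution of $\mathbf X$. It contains *test points* $\mathbf a_1,\dots,\mathbf a_N$, each of probability $1/(4N)$, and all other inputs have label $+1$. We require a set $I\subset\{1,\dots,N\}$, determined by the training inputs, with $E|I|\ge N/60$. Whenever $I\neq\emptyset$, and whatever the training labels at the test points, the family $\{\phi_\lambda:\lambda\in\Lambda\}$ must contain:

- (D1) for each $\sigma\in\{-1,1\}^I$, a rule determined by $\sigma$ and the training inputs that equals $\sigma_j$ at $\mathbf a_j$ for $j\in I$, and equals $+1$ off the test points;
- (D2) the constant rule $+1$.

A design for $\Lambda$ is also a design for every larger set.

**Lemma 3.1** *Fix an $N$-design.*

*(a) If $N\le m$, there are values $p(\mathbf a_j)>1/2$ for which the hold-out choice has regret at least $c\sqrt{N/m}$.*

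*(b) If $N\le n+m$, then for every choice $\hat\lambda$ there are values $p(\mathbf a_j)$ for which its regret is at least $c\sqrt{N/(n+m)}$.*

**Lemma 3.2** *Under the conditions of Theorem 3.1(i), an $N$-design exists for every $1\le N\le n/16$.*

**Remark 3.2** Lemma 3.2 is the main step. We build $N$ stages, each with at most four input points. If each point of a stage is sampled exactly once, the stage doubles the number of sign changes of a linear functional along the path. Under any other outcome it preserves them. This second property lets the construction survive random sampling.

Adding points at successively smaller scales is in the spirit of Mairal and Yu (2012). Doubling by repeated folding is familiar from neural networks (Telgarsky, 2016), as is the imitation of a feed-forward computation by an energy with weak feedback (Xie and Seung, 2003).

## 4 Tuning over a grid

We now return to the setting of Lin's remark.

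**Theorem 4.1** *Let $n,k\ge n_0(V)$ and $m\ge1$. If $V$ is nonincreasing, then*

$$\Delta_V(n,m,\Lambda_k)\asymp\min\Big\{1,\sqrt{\min(\log k,\,n)/m}\Big\}.$$

*If $V$ is quadratic, then*

$$\Delta_V(n,m,\Lambda_k)\asymp\min\Big\{1,\sqrt{\min(\log k,\,\log n)/m}\Big\}.$$

Suppose that $n,k\to\infty$ and that the data are split in a fixed proportion. For the hinge, logistic and exponential losses, $\log k=o(m)$ is then necessary as well as sufficient for the worst-case regret to vanish. For the square loss no condition on $k$ is needed. The lower bounds follow from the next lemma.

**Lemma 4.1** *Let $n,k\ge n_0(V)$ and $N\geq1$. An $N$-design for $(V,n,\Lambda_k)$ exists in each of the following cases:*

*(a) $V$ is nonincreasing, $N\le n/16$ and $2^N\le k/8$;*

*(b) $V$ is quadratic and $2^N\le\min(\sqrt n,k/12)$.*

## 5 Summary and discussion

All the functions $f_\lambda$ lie in one space of dimension at most $n$. Unless the loss is locally quadratic, choosing $\lambda$ from an interval is, in the worst case, as hard as choosing a classifier from that whole space. Among real analytic losses satisfying our assumptions, the square loss is the only exception up to equivalence.

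These are worst-case results. The kernels and distributions depend on the sample sizes, and the kernels are unnormalized and use widely separated scales. We make no claim for a fixed Gaussian or spline kernel. Two cases remain open: losses such as Huber's that are locally but not globally quadratic, and dyadic grids for losses that are neither nonincreasing nor quadratic. In these cases we have only the general upper bounds.

## 6 Proofs

**Proof of Theorems 3.1, 3.2 and 4.1:** Minimizing the error on $m$ observations over a class of VC dimension at most $d$, $d\geq1$, has regret at most $C\sqrt{d/m}$ (Devroye and Lugosi, 2001, chapter 4). We apply this conditionally on $D_n$.

By the representer theorem, every $f_\lambda$ lies in the span of the $K(\mathbf x_i,\cdot)$. Hence $d\le n$ (Devroye, Györfi, and Lugosi, 1996, Theorem 13.9). On $\Lambda_k$ we also have $d\le\log_2(2k+1)$.

For the square loss, $f_\lambda(\mathbf x)=\mathbf k_{\mathbf x}'(\mathbf K+n\lambda \mathbf I)^{-1}\mathbf y$, where $\mathbf K$ is the Gram matrix and $\mathbf k_{\mathbf x}=(K(\mathbf x_i,\mathbf x))_i$. This has the sign of a polynomial in $\lambda$ of degree less than $n$. Thus $d$ points receive at most $2dn$ labelings, and $d\le C\log n$. This is the counting argument of Balcan et al. (2022). Other quadratic losses reduce to the square loss by rescaling $f$ and $K$.

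For the lower bounds in Theorems 3.1 and 4.1, apply Lemma 3.1(a) with the largest $N\le m$ allowed by Lemma 3.2 or Lemma 4.1. For Theorem 3.1(ii), take $k\ge12\sqrt n$. Theorem 3.2 follows from Lemma 3.1(b) with $N=\lfloor n/16\rfloor$. ∎

**Proof of Lemma 3.1:** Put $\pi=1/(4N)$ and $\alpha=1/60$, and let $\mathcal E$ be the event $I\ne\emptyset$. The quantity averaged in the regret is nonnegative, so we may restrict its expectation to $\mathcal E$.

(a) Let $\nu=m\pi\ge1/4$, $\delta=\alpha/(24\sqrt\nu)$ and $p(\mathbf a_j)=1/2+\delta$. Let $S_j$ be minus the sum of the tuning labels at $\mathbf a_j$.

With fair labels we would have $ES_j^2=\nu$ and $ES_j^4\le\nu+3\nu^2\le7\nu^2$. Hölder's inequality and symmetry would then give $E(S_j)_+\ge\sqrt\nu/6$. Coupling the true labels with fair ones gives the first of the inequalities

$$E(S_j)_+\ge\sqrt\nu/6-2\delta\nu,\qquad E(S_j)_+^2\le\mathrm{Var}(S_j)\le\nu .$$

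The second holds because $ES_j\le0$.

Call the number of tuning errors that a rule saves, relative to the constant rule, its *gain*. On $\mathcal E$, take the rule in (D1) with $\sigma_j=-1$ exactly when $S_j>0$. It does not depend on the tuning labels at the $\mathbf a_j$ with $j\notin I$. Its expected gain given $D_n$ is therefore at least $|I|\sqrt\nu/6-2\delta\nu N$.

The hold-out rule gains at least as much. Its gain is at most $\sum_{j\in A}S_j$, where $A=\{j:\phi_{\hat\lambda}(\mathbf a_j)=-1\}$. By the Cauchy–Schwarz inequality,

$$\alpha N\sqrt\nu/12\le E\Big[1_{\mathcal E}\sum_{j\in A}S_j\Big]\le\big(E[1_{\mathcal E}|A|]\big)^{1/2}(N\nu)^{1/2}.$$

Thus $E[1_{\mathcal E}|A|]\ge\alpha^2N/144$. By (D2), the Bayes rule is in the family on $\mathcal E$. The regret is therefore at least $2\delta\pi\alpha^2N/144=\delta\alpha^2/288$.

(b) We use Assouad's method. Let $b_1,\dots,b_N$ be independent fair signs, and set

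$$p(\mathbf a_j)=1/2+\delta b_j,\qquad \delta=\frac{\alpha}{6\sqrt{(n+m)\pi}}.$$

Every rule satisfies $R(\phi)\ge1/8-\delta\pi\sum_jb_j\phi(\mathbf a_j)$, with equality if $\phi=+1$ off the test points.

Condition on all $n+m$ inputs. For the rule in (D1) with $\sigma=(b_j)_{j\in I}$, the sum has expectation $|I|$. Now let $\phi$ be any data-based rule, and suppose $\mathbf a_j$ occurs $M_j$ times. Then $E[b_j\phi(\mathbf a_j)]$ is at most the total variation distance between the two laws of those $M_j$ labels. By Pinsker's inequality this is at most $3\delta\sqrt{M_j}$. The regret, averaged over the $b_j$, is therefore at least

$$\delta\pi N\big\{\alpha-3\delta\sqrt{(n+m)\pi}\big\}=\delta\alpha/8 .\qquad ∎$$

**Tools for the constructions.** Fix $n$ and normalize $\inf V=0$. Note that $V(z)<V(0)$ implies $z>0$. If $V$ is not nonincreasing, then it tends to infinity in both directions, and its minimizers form an interval $[z_0,z_1]$ with $z_0>0$.

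A *model* is a Euclidean space of parameters $\theta$, together with finitely many points $\mathbf x$, each carrying a linear functional $\theta\mapsto f(\mathbf x)$. The kernel is the inner product of these functionals. If $\mathbf x$ has count $\mu_{\mathbf x}$ in the training set and all labels are $+1$, then (1) minimizes

$$\frac1n\sum_{\mathbf x}\mu_{\mathbf x}V(f(\mathbf x))+\lambda\|\theta\|^2 .$$

The solution $\theta_\lambda$ is continuous in $\lambda$. We evaluate functionals at $\theta_\lambda$ and regard them as functions of $\lambda$. Below, $\lambda$ lies in a compact subset of $(0,\infty)$, and there are finitely many count vectors. Uniformity always refers to both.

*Enlarging a model.* Add coordinates orthogonal to the old ones, and add points. Suppose that, with the old coordinates at $\theta_\lambda$, the new coordinates can make the new terms of the objective total at most $\eta$. The old objective exceeds its minimum by at least $\lambda\|\theta-\theta_\lambda\|^2$. Hence, at the new solution,

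$$\text{the new terms total at most }\eta,\text{ and the old coordinates move by at most }\sqrt{\eta/\lambda}. \tag{2}$$

We always make $\eta$ small enough to preserve the finitely many strict inequalities, on compact sets of $\lambda$, that have already been obtained.

*Free points.* A free point $\mathbf d$ has a coordinate of its own and a functional of squared norm $s$. In a model made of free points, $f_\lambda(\mathbf d)=\psi(s\mu_{\mathbf d}/(n\lambda))$, where $\psi(s)$ minimizes $V(z)+z^2/s$. We have $2\psi(s)/s\in-\partial V(\psi(s))$. It follows that $\psi$ is continuous, positive and nondecreasing, and that

$$\psi(s)/s\ \text{ is nonincreasing},\qquad \lim_{s\to0}\psi(s)/s=|V'(0)|/2,\qquad \psi(s)^2\le sV(0). \tag{3}$$

*Probes.* A probe with input functional $U$ adds a coordinate $v$, a term $\epsilon v^2$ in the squared norm, and one point $\mathbf x$, whose count we call $\mu$. Its output is $Z=U+v$. In the enlarged model, $v=0$ if $\mu=0$.

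If $V$ is not nonincreasing, we set $f(\mathbf x)=Z$. The choice $v=z_0-U$ gives (2) with $\eta=O(\epsilon)$. Optimality in $v$ says that

$$2n\lambda\epsilon\,(U-Z)\in\mu\,\partial V(Z). \tag{4}$$

If $V$ is nonincreasing, we set $f(\mathbf x)=MZ$, and take $\epsilon$ small and then $M$ large. The choice $v=1-U$ gives (2) with $\eta=O(\epsilon)+V(M)$.

In both cases, $\mu\ge1$ makes $V(f(\mathbf x))$ uniformly small, so $f(\mathbf x)>0$. In the nonincreasing case with $\mu\ge1$, monotonicity also gives $Z\ge U$, so $Z\ge U_+$. Comparison with the value $Z=U_++M^{-1/2}$ gives

$$\lambda\epsilon(Z-U)^2\le V(\sqrt M)+\lambda\epsilon(U_+-U+M^{-1/2})^2 .$$

Therefore

$$Z-U_+\to0\quad\text{uniformly as }M\to\infty. \tag{5}$$

*Test points.* To finish a construction, we give $\mathbf a_j$ the functional $\eta\tilde Q_j$, for suitable $\tilde Q_j$. Any unused probability goes to one further point with functional $\eta f(\mathbf d_1)$, where $\mathbf d_1$ is a free point. Whatever their labels, these points add a constant plus $O(\eta)$ to the objective on the ball $\lambda\|\theta\|^2\le V(0)$, which contains the solution. So for small $\eta$, all strict inequalities obtained without them remain true.

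The proof of Lemma 3.2 needs one more lemma. Let $\Lambda_0=[1,1+\gamma]$. For a given count vector, a *crossing* for a functional $L$ is a closed interval $J\subset\Lambda_0$ such that $L$ has opposite nonzero signs at its ends, and $f>0$ at all points of the model throughout $J$.

**Lemma 6.1** *Let $V$ not be locally quadratic, and let $\gamma\in(0,1/2]$ be small enough, depending only on $V$. Consider a model with functionals $H$ and $L$. Suppose that, for each count vector in a given set, $1<H<1+2\gamma$ on $\Lambda_0$ and finitely many crossings for $L$ are given. Then we can add at most four points, moving the old coordinates arbitrarily little, and find functionals $L'$ and $Q$ such that:*

*(a) whatever the new counts, each given crossing contains a crossing for $L'$;*

*(b) if all new counts equal 1, it contains two crossings for $L'$, with $Q>0$ on one and $Q<0$ on the other.*

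**Proof:** There are four cases. In cases 1, 3 and 4, $U$ is a multiple of $L$, large enough that on each given crossing $J$ it runs beyond all the values used below.

*Case 1: $V$ is nonincreasing, or $z_0<z_1$.* If $V$ is nonincreasing, put $z_0=1$ and $z_1=2$. Let $z_*=(z_0+z_1)/2$, and require $1+2\gamma\le z_1/z_*$. Note that $z_1/z_*<z_*/z_0$. Add a probe with input $U$, and set

$$L'=v+\frac{U-z_*H}{2(1+z_1)},\qquad Q=U-z_0H .$$

When $U\in[z_0,z_1]$, the coordinate $v$ is zero or, by (5), uniformly small. So $L'<0$ at $U=z_0$ and at $U=z_*$, while $L'>0$ at $U=z_1$. Take a subinterval of $J$ on which $U$ runs from $z_*$ to $z_1$ and stays between these values. It is a crossing for $L'$, and $Q>0$ on it.

If $\mu\ge1$ and $U=-1$, then $Z>0$ gives $v>1$, so $L'>0$. A subinterval on which $U$ runs in the same way from $-1$ to $z_0$ is then a crossing with $Q<0$.

In the remaining cases the minimizer $z_0$ is unique.

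*Case 2: $0$ is interior to $\partial V(z_0)$.* For small $s>0$, add coordinates $\xi$ and $v$, terms $s^2\xi^2+v^2/s^2$ in the squared norm, and two points with

$$f(\mathbf x)=H+\xi+sL+v,\qquad f(\mathbf x')=H+\xi .$$

The choice $v=0$, $\xi=z_0-H$ gives (2) with $\eta=O(s)$. Hence $v=O(s^{3/2})$, and the two new values of $f$ differ by $O(s)$. They are close to $z_0$ if either count is positive, and close to $H$ otherwise. In particular they are positive.

Put $L'=sL+2v$ and $Q=L$. At the ends of $J$, $L'$ has the sign of $L$. This proves (a).

Suppose that both counts are 1 and $|L|=s^2$. Then $\xi=z_0-H$ and $v=-sL$ satisfy the optimality conditions in $(\xi,v)$. Indeed, both new values of $f$ equal $z_0$, and the subgradients required are $O(s)$, so they lie in $\partial V(z_0)$. Thus $L'=-sL$ there. Moving from each end of $J$ to the first point with $|L|=s^2$ gives the two crossings in (b).

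*Separating cases 3 and 4.* Suppose that neither case above applies. The graph $\Gamma=\{(t,g):g\in\partial V(z_0+t)\}$ is a monotone curve through the origin, parametrized continuously by $t+g$. At its other points $g\ne0$, so $r=t/g\ge0$ is defined.

The ratio $r$ is not constant near the origin. The constant zero would put us in case 2, and a positive constant would make $V$ locally quadratic. So there are points $q_i=(t_i,g_i)\in\Gamma$, $i=1,2$, arbitrarily near the origin, with $g_1<0<g_2$ and $r_1\ne r_2$. Write $r_{\min}$ and $r_{\max}$ for the smaller and larger of $r_1,r_2$.

*Case 3* is that $r$ has no limit in $(0,\infty)$ at the origin. Then, for some $\rho>1$, there are such pairs arbitrarily near the origin with $r_{\max}>\rho r_{\min}$. Otherwise $r$ would be positive near the origin, and $\log r$ would satisfy the Cauchy criterion. We use such a pair and require $1+\gamma\le\rho$.

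*Case 4* is that $r\to r_0\in(0,\infty)$. Then $\partial V(z_0)=\{0\}$, and we may assume $r_1,r_2>0$.

*The first probe in cases 3 and 4.* Add a probe with input $U$, output $Z_1$, count $\mu_1$ and a small parameter $\epsilon_1$, which is now fixed. Put $Q=U-Z_1$ and $t=Z_1-z_0$. We may assume $|t|<z_0/10$ when $\mu_1\ge1$.

If $\mu_1\ge1$, let $g=2n\lambda\epsilon_1Q/\mu_1$. By (4), the point $(t,g)$ moves continuously on $\Gamma$, and

$$U-z_0=t+\mu_1g/(2n\lambda\epsilon_1).$$

At the ends of $J$ this point lies on opposite sides of the origin. Choose one pair $q_1,q_2$, for all counts and crossings, sufficiently near the origin. Then each $J$ contains an interval with ends $\lambda_1,\lambda_2$ such that $(t,g)=q_i$ at $\lambda_i$, and $|U-z_0|\le z_0/2$ throughout.

If $\mu_1=0$, then $Q=0$ and $t=U-z_0$. Here we take an interval on which $|t|\le z_0/2$, with $t=-z_0/2$ at $\lambda_1$ and $t=z_0/2$ at $\lambda_2$.

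*The other probes.* Probe $i$ has output $Z_i$, count $\mu_i$ and parameter $\epsilon_i$. The second probe has input $Z_1$. In case 3 we stop there and put $W=2n\epsilon_1Q$.

In case 4, $r_1$ and $r_2$ may be very close, so the factor $\lambda$ in (4) must be cancelled. We add a third probe with input $U_3=U-Z_1+Z_2$ and a fourth with input $Z_3$, and put

$$W=\frac{\epsilon_1}{r_0\epsilon_3}(Z_3-Z_4).$$

Choose $\kappa>0$ with $\kappa r_{\max}>1$, and with $\kappa r_{\min}<1/(1+\gamma)$ in case 3 and $\kappa r_{\min}<1$ in case 4. Let $\chi=\mathrm{sign}(r_2-r_1)$ and

$$G=\chi\{\kappa(Z_1-Z_2)-W\}.$$

Let $\bar G$ be the iterated limit of $G$ as $\epsilon_4$, $\epsilon_3$, $\epsilon_2$ tend to zero in that order. In case 3 only $\epsilon_2$ occurs. We express limits in terms of the model with the first probe alone. In both cases

$$Z_1-Z_2\to t\,1\{\mu_2>0\}.$$

In case 4 there are three possibilities for $W$.

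- If $\mu_4=0$, then $W=0$.
- If $\mu_3,\mu_4\ge1$, then $Z_4\to z_0$. In the three-probe model, (4) gives $Z_3-z_0=(r_0+o(1))\,2n\lambda\epsilon_3(U_3-Z_3)/\mu_3$. Hence, uniformly,
$$W\to 2n\lambda\epsilon_1\big(Q+t\,1\{\mu_2=0\}\big)/\mu_3 .$$
- If $\mu_3=0<\mu_4$, then $W\to-\infty$ at $\lambda_1$ and $W\to+\infty$ at $\lambda_2$.

To verify the last statement, note that $Z_3-Z_4$ tends to the value of $U_3-z_0$ in the two-probe model. In that model $Z_1>z_0$ at $\lambda_2$, for small $\epsilon_2$. Optimality in $Z_2$ and $\partial V(z_0)=\{0\}$ give $z_0<Z_2\le Z_1$. Optimality in $Z_1$ then gives $Z_1\le U$. Thus $U_3-z_0=(U-Z_1)+(Z_2-z_0)>0$. At $\lambda_1$ all these inequalities are reversed.

*The signs of $\bar G$.* If all new counts are positive, the formulas above give

$$\bar G(\lambda_i)=\chi g_i(\kappa r_i-w_i),$$

where $w_i=\mu_1/\lambda_i$ in case 3 and $w_i=\mu_1/\mu_3$ in case 4. The factor $\chi g_i$ is positive for the index with the larger $r_i$, and negative for the other index.

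If all counts are 1, both values of $\bar G$ are positive by the choice of $\kappa$. For other positive counts at least one is positive. Otherwise we would have $r_{\max}\le(1+\gamma)r_{\min}$ in case 3, or $r_{\max}\le r_{\min}$ in case 4.

Now suppose that some count is zero. We have $\bar G\equiv0$ if $\mu_1=\mu_2=0$ in case 3, or if $\mu_2=\mu_4=0$ in case 4. Call these counts *degenerate*. For the other counts, either $W$ has the infinite limits above, or exactly one of the two terms of $G$ has a nonzero limit at $\lambda_1$ and $\lambda_2$. That limit is a positive multiple of $t$, $Q$ or $Q+t$, and it has opposite signs at these two points. So again $\bar G$ is positive at one of them.

*The crossings.* Put

$$L'=G+\beta(U-2z_0H).$$

Take $\beta>0$ so small that the added term changes none of the positive signs just found. Then take $\epsilon_2$, and in case 4 also $\epsilon_3$ and $\epsilon_4$, successively small.

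Wherever $U=z_0$ in the final model, setting all new coordinates to zero makes all new terms vanish. This choice is therefore optimal. So at such points $G=0$ exactly, and $L'<0$.

For nondegenerate counts there is such a point between $\lambda_1$ and $\lambda_2$. Join it to an end at which $L'>0$. For degenerate counts, take a point of $J$ with $U=5z_0$ in the one-probe model. There $L'>0$, and we join it to the nearest point of $J$ with $U=z_0$.

On these intervals $U\ge z_0/2-o(1)$. A probe with positive count has output within $z_0/10$ of $z_0$, and a probe with count zero has output arbitrarily close to its input. Going through the probes in order, every $Z_i$ is at least $2z_0/5-o(1)$. This proves (a).

If all counts are 1, then $L'$ converges uniformly. Its limit is positive at $\lambda_1$ and $\lambda_2$. The limit is negative wherever $Q=0$, since there $g=t=0$ and $U=z_0$. Move from each $\lambda_i$ toward the other, stopping just before $Q$ first vanishes. This gives two crossings with opposite signs of $Q$, and they persist in the final model. This proves (b). ∎

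**Proof of Lemma 3.2:** Multiplying the kernel by a constant rescales $\lambda$. So we may assume $\Lambda_0\subset\Lambda$, with $\gamma$ as in Lemma 6.1.

By (3), the ratio $\psi(s)/\psi(s/(1+\gamma))$ tends to $1+\gamma$ as $s\to0$. It is not identically $1+\gamma$, because $\psi(s)=O(\sqrt s)$. Hence there are free points $\mathbf d_1,\mathbf d_2$ such that, when both have sample proportion $1/4$, the ratio $f(\mathbf d_1)/f(\mathbf d_2)$ differs at the two ends of $\Lambda_0$. Then $\Lambda_0$ is a crossing for some linear combination $L_1$ of $f(\mathbf d_1)$ and $f(\mathbf d_2)$.

Also by (3), $f(\mathbf d_2)$ varies over $\Lambda_0$ by a factor of at most $1+\gamma$. So a multiple $H$ of it satisfies $1<H<1+2\gamma$. Both facts persist when the two proportions are within some fixed distance of $1/4$. Call such counts *admissible*.

Apply Lemma 6.1 $N$ times. At stage $j$ it turns $L_j$ into $L_{j+1}$ and supplies $Q_j$. For admissible counts, let $I$ be the set of stages whose counts all equal 1. Otherwise let $I=\emptyset$. By induction, for admissible counts and each $\sigma\in\{-1,1\}^I$, there is a crossing for $L_{N+1}$ on which $\sigma_jQ_j>0$ for all $j\in I$. Choose a zero $\lambda_\sigma$ of $L_{N+1}$ in it. Also choose an end $\lambda_+$ of one such crossing at which $L_{N+1}>0$.

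Add test points with

$$\tilde Q_j=Q_j+BL_{N+1}+\vartheta H .$$

Take $B$ so large that every $\tilde Q_j$ is positive at every $\lambda_+$. Take $\vartheta>0$ so small that $\tilde Q_j(\lambda_\sigma)$ is never zero, and has the sign of $Q_j(\lambda_\sigma)$ whenever that is nonzero. Then $\lambda_\sigma$ gives (D1), and $\lambda_+$ gives (D2).

Give each $\mathbf d_i$ probability $1/4$, and each point of a stage probability $1/n$. The latter total at most $4N/n\le1/4$. The counts are admissible with probability tending to 1. A stage with $l\le4$ points has all counts equal to 1 with probability tending to $e^{-l}\geq e^{-4}>1/60$. Hence $E|I|\ge N/60$ for large $n$. ∎

**Proof of Lemma 4.1:** (a) Take free points $\mathbf d_1,\mathbf d_2$ with squared norms $2^{-k}$ and $1$, each of probability $1/4$. Call the counts admissible if both sample proportions are at least $1/8$. Put

$$A_1=2^{3k/4}f(\mathbf d_1),\qquad B_1=f(\mathbf d_2),\qquad \tau_1=\log_2(A_1/B_1).$$

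By (3), there is a constant $C_V$ such that $\tau_1\le-k/4+C_V$ at $\lambda=1$, and $\tau_1\ge k/4-C_V$ at $\lambda=2^{-k}$. Halving $\lambda$ multiplies each of $A_1,B_1$ by a factor in $[1,2]$, so it changes $\tau_1$ by at most 1. For $k\ge8C_V$, every number in $[-2^N,2^N]$ is thus within $1/2$ of a value of $\tau_1$ on the grid.

For $j=1,\dots,N$, add a probe of probability $1/n$, with coordinate $v_j$ and input $U_j=A_j-B_j$. Set

$$T_j=2^{N-j},\qquad A_{j+1}=2^{-T_j}(A_j+v_j),\qquad B_{j+1}=B_j-v_j .$$

For admissible counts, let $I$ be the set of probes with positive count. Otherwise let $I=\emptyset$. By (2) and (5), the solution can be made uniformly as close as we wish to the recursion in which $v_j=(B_j-A_j)_+$ for $j\in I$, and $v_j=0$ otherwise. In that recursion $\tau_j=\log_2(A_j/B_j)$ satisfies

$$\tau_{j+1}=|\tau_j|-T_j\quad(j\in I),\qquad \tau_{j+1}=\tau_j-T_j\quad(j\notin I).$$

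Given $\sigma$, put $\sigma_j=1$ for $j\notin I$. Define $u_{N+1}=0$ and $u_j=\sigma_j(u_{j+1}+T_j)$. Then $|u_{j+1}|\le T_j-1$, so $\sigma_ju_j\ge1$ and $|u_1|<2^N$. Choose a grid value with $|\tau_1-u_1|\le1/2$. By induction $|\tau_j-u_j|\le1/2$ for all $j$, and so $\sigma_jU_j>0$.

At this grid value $f>0$ on every probe. For $j\in I$ this is because the count is positive, and for $j\notin I$ it is because $U_j>0$. Test points with $\tilde Q_j=U_j$ now give (D1), and $\sigma\equiv1$ gives (D2). Each probe is sampled with probability at least $1-e^{-1}$, so $E|I|\ge N/60$ for large $n$.

(b) We may take $V(z)=(1-z)^2$, so that $\psi(s)=s/(1+s)$. Let $D=2^N$, list $\{-1,1\}^N$ as $\sigma^{(1)},\dots,\sigma^{(D)}$, and put $\sigma^{(D+1)}=0$. Take free points $\mathbf d_1,\dots,\mathbf d_D$, each of probability $\omega=3/(4D)$, where $\mathbf d_i$ has squared norm $2^{12i+6}/\omega$.

Since $D\le\sqrt n$, Chernoff's bound shows that, with probability tending to 1, all their sample proportions lie in $[\omega/2,2\omega]$. Let $I=\{1,\dots,N\}$ on this event, and $I=\emptyset$ otherwise. On this event, for $1\le l\le D$ and $\lambda=2^{12l}\in\Lambda_k$,

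$$\sum_{i=1}^D\big|f(\mathbf d_i)-1\{i\ge l\}\big|\le2\cdot2^{-5}\sum_{h\ge0}2^{-12h}<1/8 .$$

Therefore $\tilde Q_j=\sum_i(\sigma_j^{(i)}-\sigma_j^{(i+1)})f(\mathbf d_i)$ is within $1/4$ of $\sigma_j^{(l)}$. All the $f(\mathbf d_i)$ are positive, so (D1) and (D2) hold. ∎
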